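# On the limits of model selection criteria in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Many feature selection methods give each candidate model a score, computed from the response and the features in that model, and pick the best score. We prove that no method of this form attains the minimal degree of separation when the number of informative features is unknown. The result covers information criteria, cross-validation scores, marginal likelihoods and global minimizers under any design-free penalty. If at most $u$ of $p$ features are informative, a criterion needs a degree of separation of order $\min(u\log p,\sqrt n)/n$ even when the variance is known, whereas $\log p/n$ suffices for other methods. We determine the worst-case success probability of the best criterion up to a constant factor. For sparse models with unknown variance, at the minimal degree of separation, it is of order $1/u$, the same as guessing the model size at random. We also exhibit a design on which every concave coordinatewise penalty, including the SCAD and MCP, misses both the true model and the oracle risk at every value of its tuning parameters.

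**Keywords** Constrained regression · Degree of separation · Information criteria · Nonconvex regularization · Selection consistency

## 1 Introduction

The usual way to select features is to minimize a criterion over candidate models. Much work has gone into choosing the criterion. This paper asks whether the best possible choice is good enough.

Consider the linear model

$$Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}$$

where $X$ is an $n\times p$ design matrix, $A_0=\{j:\beta^0_j\ne0\}$ and $p_0=|A_0|$. Let $P_A$ be the projection onto the column space of $X_A$, and let $\mathrm{RSS}_A=\|(I-P_A)Y\|^2$. For an integer $h\ge0$ define

$$C_h(\beta^0,X)=\min_{A\not\supseteq A_0,\ |A|\le p_0+h}\frac{\|(I-P_A)X\beta^0\|^2}{n|A_0\setminus A|}.$$

Thus $C_0$ is the degree of separation $C_{\min}$ of Shen et al. (2013). It compares the true model only with models that are no larger.

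Building on Shen et al. (2012), Shen et al. (2013) showed that

$$C_{\min}\ge d_1\sigma^2\frac{\log p}{n} \tag{2}$$

is necessary for selection consistency in a minimax sense. With a larger $d_1$, it is sufficient for least squares constrained to $K=p_0$ features. For $L_0$-regularization they needed more: either roughly $p_0$ times as much separation, or separation from models of size up to $\alpha p_0$ with $\alpha>1$. They left open whether this loss is real, whether the SCAD (Fan and Li 2001) or MCP (Zhang 2010) is consistent under (2), and whether other methods share the oracle risk of the constrained method.

Later work has kept this division. For known $p_0$, Guo et al. (2020) and Roy et al. (2023) refined (2). For unknown $p_0$, Gao and Aragam (2025) and Zhang et al. (2026) obtained consistent information criteria, again assuming separation from models larger than the true one. The closest negative results concern particular families of methods. Jin et al. (2014) showed that $L_0$-regularization can miss the optimal Hamming rate, and Zhang et al. (2017) constructed bad local minimizers for coordinatewise penalties. We know of no lower bound that applies to arbitrary criteria and exceeds the bound for all methods.

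This paper gives such a bound, and shows that it is sharp. Suppose that $p_0\le u$, $nC_h\ge\ell$ and $1\le\sigma^2\le1+\eta$, where $0\le\eta\le1$. The variance is known when $\eta=0$. Put

$$D=\min\{u\log p,\ \sqrt n+\eta n\}.$$

Let $\pi_L$ be the worst-case probability that at least one of $L$ optimally chosen criteria selects $A_0$. Theorems 1 and 2 show that, for $u\le p^{1/3}$ and $\ell\ge400\log p$,

$$\pi_L\asymp\min\Big\{1,\ \frac{L(h+1)\ell}{D}\Big\}. \tag{3}$$

Take $h=0$, $\ell\asymp\log p$ and $D=u\log p$. Then $\pi_1\asymp1/u$. Up to a constant, no criterion improves on drawing $K$ at random and running the constrained method. Moreover, on the order of $u$ criteria are needed before their minimizers are likely to include $A_0$, so the constrained path $K=0,\dots,u$ has the shortest possible length in order. The loss comes from scoring models one at a time: comparing them in pairs attains (2) without knowing $p_0$.

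A regularization path has a continuum of tuning values, so (3) does not settle its behavior. Theorem 3 does so for concave coordinatewise penalties. It answers the questions on the SCAD and MCP in the negative for their global minimizers, in both selection and prediction.

Section 2 derives the necessary condition for criteria. Section 3 shows that constrained criteria attain it. Section 4 treats regularization with arbitrary tuning. Proofs are in the appendix.

## 2 Necessary conditions

Fix $(n,p,u,h,\ell,\eta)$ with $p\ge8$. The $L_0$-band, taken over all designs, is

$$\mathcal B=\{(X,\beta^0,\sigma):\ p_0\le u,\ nC_h(\beta^0,X)\ge\ell,\ 1\le\sigma^2\le1+\eta\}.$$

**Definition 1** A *criterion* is a family of measurable scores $S_A=S_A(X_A,Y)$, $A\subseteq\{1,\dots,p\}$. Scores are extended real numbers, or vectors of them ordered lexicographically. They may also depend on a random seed independent of the data. The criterion *selects* $A_0$ if $S_{A_0}<S_A$ for every $A\ne A_0$ with $|A|\le u$. Define

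$$\pi_L=\sup_{S^1,\dots,S^L}\ \inf_{\mathcal B}\ P(\text{at least one of }S^1,\dots,S^L\text{ selects }A_0),$$

where the $L$ criteria may share a seed.

The only restriction is that the score of $A$ ignores the features outside $A$. No continuity, symmetry or computability is assumed. Scores may use the labels in $A$ and all the constants defining $\mathcal B$. A fixed or random order for breaking ties can be appended as a last coordinate.

Examples include AIC, BIC and their extensions, code lengths, and the cross-validation error of each subset. Penalized least squares with any penalty $\rho(\beta)$ not involving $X$ is also covered, provided its minima over coordinate subspaces are attained. Take

$$S_A=\Big(\min_{\mathrm{supp}\,\beta\subseteq A}\{\|Y-X\beta\|^2+\rho(\beta)\},\ |A|\Big).$$

This criterion selects $A_0$ whenever all global minimizers have support $A_0$. Finally, $\pi_L$ bounds the success of any rule for tuning over a fixed grid of $L$ values, even a rule that knows $A_0$.

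**Theorem 1** (Necessity for selection by a criterion) *Let $0<\gamma<1$, $u\le p^{1-\gamma}$ and $\ell\ge\log p$. There is a constant $C$, depending only on $\gamma$, such that for every $L\ge1$,*

$$\pi_L\le CL\Big(\frac{(h+1)\ell}{D}+\sqrt{\frac up}\Big). \tag{4}$$

By Theorem 1, if $(h+1)\ell=o(D)$ and $p\to\infty$, every criterion fails with probability tending to one somewhere in the band. The bound also holds for standardized designs. Indeed, rescaling columns leaves $C_h$ unchanged, and a criterion applied to standardized columns is again a criterion.

The proof uses one response and many designs, with true models $A_1,A_2,\dots$ of increasing size. For $i<j$, design $j$ contains $A_i$ as a wrong model. Design $i$ contains many overfitted models that, viewed one at a time, are statistical copies of $A_j$. A criterion that is right on both designs must rank $A_j$ ahead of $A_i$, and $A_i$ ahead of all the copies. Exchangeability makes this unlikely. Hence the criterion is typically right on at most one of the designs.

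The bound also applies to Bayesian selection.

**Corollary 1** (Posterior probability of the true model) *Suppose that $\Pi(A\mid X,Y)$ is proportional to a weight $w_A(X_A,Y)$, as for spike-and-slab priors and mixtures of $g$-priors. Then $\inf_{\mathcal B}E\,\Pi(A_0\mid X,Y)\le\pi_1$.*

To see this, divide independent standard exponential variables by the weights $w_A$. The result is a randomized criterion whose minimizer is a draw from the posterior.

Theorem 1 concerns exact selection, and its least favorable designs are strongly collinear, as (2) permits. It does not cover procedures that use a pilot fit on all features.

## 3 Constrained methods

### 3.1 Constrained criteria

Two families of criteria attain (4). Let $k=h+1$ and $\lambda=\ell/4$. The first family constrains the model size:

$$S^\nu_A=\begin{cases}\mathrm{RSS}_A+\lambda|A|&\text{if }\lfloor|A|/k\rfloor\equiv\nu\pmod M,\\ \infty&\text{otherwise.}\end{cases} \tag{5}$$

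For $M=1$ this is $L_0$-regularization. For $h=0$ and $M>u$ it is the constrained method with $K=\nu$. The second family gives no credit for fit beyond a level $T$, in the spirit of the discrepancy principle of Morozov (1966):

$$S^T_A=\max\{\mathrm{RSS}_A+|A|,\ T\}+(\lambda-1)|A|. \tag{6}$$

**Theorem 2** (Attainment by constrained criteria) *Let $\ell\ge400\log p$ and $t\ge1$. There is a list of at most $\max\{1,240tD/(k\ell)\}$ criteria of the form (5) or (6) such that, at every point of $\mathcal B$, one of them selects $A_0$ with probability at least $1-4/p-8/t^2$. Consequently*

$$\pi_L\ge\Big(1-\frac4p-\frac8{t^2}\Big)\min\Big\{1,\ \frac{L(h+1)\ell}{240\,tD}\Big\}. \tag{7}$$

**Corollary 2** (Exact order) *Let $\ell\ge400\log p$.*

(A) *If $u\le p^{1/3}$, then (3) holds with absolute constants.*

(B) *Suppose that $u\le p^{1-\gamma}$ with $\gamma$ fixed and $p\to\infty$. Then $\pi_1\to0$ if $(h+1)\ell/D\to0$, and $\pi_1\to1$ if $(h+1)\ell/D\to\infty$.*

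For (A), take $t=6$ and note that $\sqrt{u/p}\le1/u\le\ell/D$. For (B), let $t$ grow slowly.

When $D=u\log p$, both conditions in Theorem 4 of Shen et al. (2013) are therefore of the best order that any criterion can achieve. For $h=0$, the extra factor of the sparsity is necessary. For $h=\lfloor(\alpha-1)u\rfloor$ with $1/u\le\alpha-1\le1$, so is the factor $1/(\alpha-1)$ in their constant.

For $\eta=0$, the rate $D/n$ has the order of the squared detection boundary of Ingster et al. (2010). Thus a criterion needs as much separation per omitted feature as is needed to detect an entire sparse signal.

### 3.2 Pairwise comparison

For a benchmark we use pairwise tests in the manner of Lepski (1990) and Birgé (2006). Gao et al. (2023) also use a nontransitive tournament for feature selection, for a different purpose. The following observation is routine.

If $|A|<|B|$, say that $B$ beats $A$ when $\mathrm{RSS}_A-\mathrm{RSS}_B>20|B\setminus A|\log p$, and that $A$ beats $B$ otherwise. Between models of equal size, the smaller RSS wins.

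**Proposition 1** *If $h=0$ and $\ell\ge400\log p$, then at every point of $\mathcal B$ the true model beats every other model with probability at least $1-4/p$.*

These comparisons ignore the features outside $A\cup B$, but they need not be transitive. By Theorem 1, they cannot be replaced by scores. The situation recalls the conflict between transitivity and independence of irrelevant alternatives in Arrow (1951), although our proof makes no use of that theorem.

## 4 Regularization with arbitrary tuning

Let $\mathcal P$ be the class of concave nondecreasing functions $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. It contains the $L_0$, $L_1$, bridge, truncated $L_1$, SCAD and MCP penalties at all values of their parameters. Consider

$$\|Y-X\beta\|^2+\sum_{j=1}^p\rho(|\beta_j|). \tag{8}$$

**Theorem 3** (Failure of every concave regularization path) *There are absolute constants $c_1,c_2>0$ with the following property. Let $\sigma=1$, $u\ge c_2$, $\min(n,p)\ge c_2u$ and*

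$$\Delta=c_1u\log\frac{\min(n,p)}u.$$

*There are a design with all column norms $\sqrt n$ and a vector $\beta^0$, with $p_0\le u$ and $C_{\min}\ge\Delta/n$, such that the following holds with probability at least $1-3e^{-c_1u}$. For all $\rho\in\mathcal P$ simultaneously, every global minimizer $\hat\beta$ of (8) satisfies*

$$\mathrm{supp}\,\hat\beta\ne A_0\qquad\text{and}\qquad n^{-1}\|X(\hat\beta-\beta^0)\|^2>\Delta/n.$$

Suppose that $u\to\infty$ and $\log(\min(n,p)/u)\asymp\log p$. Then this design exceeds (2) by a factor of order $u$, and the constrained method reconstructs the oracle estimator, whose risk is $p_0/n$. Concave regularization selects a wrong model and has loss at least of order $u\log p/n$. This remains so if the penalty is chosen after seeing $Y$ and $\beta^0$.

## 5 Appendix

### Construction for Theorem 1

Constants $C$ depend only on $\gamma$. Put $k=h+1$, $s=70/\gamma$ and

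$$r=\Big\lfloor\frac{D}{640\log p}\Big\rfloor,\quad J=\Big\lfloor\frac{r\log p}{64s^2k\ell}\Big\rfloor,\quad N=\lfloor(p/u)^{2/3}\rfloor,\quad m=\lfloor(p/u)^{1/6}\rfloor.$$

The bound (4) is trivial if $J<2$ or if $p/u$ is bounded by a constant depending on $\gamma$. We may therefore assume that $J\ge2$, $1/J\le Ck\ell/D$, $m\ge p^{\gamma/7}$ and $e^{-\sqrt m/2}\le p^{-4}$.

Set $\delta=32k\ell/n$, $b_j=\sqrt{j\delta/r}$ and $R=p^3$. Since $\ell\ge\log p$ and $D\le2n$,

$$Jk\le r\le\frac u{640},\qquad5r\log p\le\frac n{64},\qquad J\delta\le\max(\eta,n^{-1/2}),\qquad2ns^2b_J^2\le\log p. \tag{9}$$

The $n$ observations are independent copies of one Gaussian row. We use the same symbol for a variable and its vector of $n$ observations. Take the following independent centered normal variables:

- $U$, $\varepsilon$ and $G_1,\dots,G_r$, of variance one;
- *nodes* $V^c_{t,a}$ of variance one, indexed by a pool $1\le c\le N$, a layer $1\le t\le r$ and $1\le a\le m$;
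- *keys* $W^c_t$ of variance one, for $0\le c\le N$ and $1\le t\le Jk$;
- $\xi_1,\dots,\xi_J$, of variance $\delta$.

Write $\zeta_j=\xi_1+\dots+\xi_j$ and $\bar G=r^{-1}\sum_tG_t$, and define

$$Y=RU+\zeta_J+\varepsilon,\qquad\epsilon_j=Y-RU-\zeta_j,\qquad Z^j_t=G_t-\bar G+\frac{\zeta_j}{rb_j}.$$

The variable $\zeta_j/(rb_j)$ has variance $1/r$. Hence $Z^j_1,\dots,Z^j_r$ are independent standard normal variables, independent of $\epsilon_j$, and $b_j\sum_tZ^j_t=\zeta_j$. Let

$$g^c_j(z,z')=R\,(U+z-z'+W^c_1+\dots+W^c_{jk})+rb_jz.$$

The *master design* has the following features:

- all keys;
- the *core edges* $G_{t+1}-G_t$ and the *pool edges* $V^c_{t+1,a'}-V^c_{t,a}$, for $t<r$;
- for each type $j\le J$, the *core head* $g^0_j(Z^j_1,Z^j_r)$ and the *pool heads* $g^c_j(V^c_{1,a},V^c_{r,a'})$.

There are at most $3r+3rNm^2\le p$ of these. Add independent standard normal features to reach $p$. Assign the labels $1,\dots,p$ by an independent uniform permutation.

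For a sequence $z=(z_1,\dots,z_r)$, consider the list

$$\mathcal M^c_j(z)=\big(z_2-z_1,\dots,z_r-z_{r-1},\ W^c_1,\dots,W^c_{jk},\ g^c_j(z_1,z_r)\big).$$

Let $A_j$ be the model $\mathcal M^0_j(Z^j)$. A *pool model of type $j$* is a model $\mathcal M^c_j(V^c_{1,a_1},\dots,V^c_{r,a_r})$ with $c\ge1$. All these models consist of master features and have size $r+jk\le2r\le u$. Telescoping gives

$$RU+\zeta_j=g^0_j(Z^j_1,Z^j_r)-R\sum_{t\le jk}W^0_t+\sum_{t<r}\{R+b_j(r-t)\}(G_{t+1}-G_t). \tag{10}$$

*Design $i$* is obtained from the master design by replacing two groups of features with fresh independent standard normal features: the core heads of types $j>i$, and the pool heads of types $j\le i$. Design $i$ is independent of $\epsilon_i$. By (10), $Y$ follows (1) on design $i$, with true model $A_i$ and variance $\sigma_i^2=1+(J-i)\delta$.

**Lemma 1** *For each $i$, design $i$ satisfies $nC_h\ge\ell$ with probability at least $1-1/p$.*

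*Proof* We first work with a single row. Let $A\not\supseteq A_i$ and $|A|\le|A_i|+h$, so that $|A|<r+(i+1)k\le3r$. Let $F$ be $RU+\zeta_i$ minus any linear combination of the features in $A$. We claim that

$$EF^2\ge\frac{\delta}{8k}|A_i\setminus A|=\frac{4\ell}n|A_i\setminus A|. \tag{11}$$

Since $|A_i|\le2r$, we may assume that $EF^2\le r\delta\le p$. Expand $F$ in the underlying independent variables. By the Cauchy–Schwarz inequality,

$$\text{the coefficients of any $p$ or fewer variables of variance one have a sum in }[-p,p]. \tag{12}$$

Let $\phi_c$ be the total weight that the linear combination gives to heads of pool $c$. Suppose that $A$ contains such a head. All available pool heads have type at least $i+1$. As $|A|<1+(r-1)+(i+1)k$, one of two cases occurs.

- The set $A$ omits a key $W^c_t$ with $t\le(i+1)k$. The coefficient of this key in $F$ is then $-R\phi_c$.
- For some $t<r$, the set $A$ has no edge between layers $t$ and $t+1$ of pool $c$. The coefficients of that pool's nodes in layers above $t$ then sum to $R\phi_c$.

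In either case (12) gives $|\phi_c|\le p/R$. If $A$ contains no head of pool $c$, then $\phi_c=0$.

Let $\theta_j$ be the weight of the core head of type $j\le i$, and put $\Theta_d=\sum_{j=d}^i\theta_j$. This head equals

$$R\Big(U+G_1-G_r+\sum_{t\le jk}W^0_t\Big)+\zeta_j+rb_j(G_1-\bar G).$$

The coefficient of $U$ in $F$ is $R(1-\Theta_1-\sum_c\phi_c)$, so $\Theta_1\ge1-2p^2/R\ge1/2$. The coefficient of $\xi_d$ is $1-\Theta_d$, so

$$EF^2\ge\delta\sum_{d\le i}(1-\Theta_d)^2. \tag{13}$$

In particular $|\Theta_d|\le2\sqrt r$. With $b_0=0$,

$$\Big|\sum_j\theta_jb_j\Big|=\Big|\sum_d\Theta_d(b_d-b_{d-1})\Big|\le2\sqrt r\,b_J\le2.$$

If $A$ omitted the core edge $G_{t+1}-G_t$, the coefficients of $G_{t+1},\dots,G_r$ would sum to

$$R\Theta_1+(r-t)\sum_j\theta_jb_j\ge R/2-2r>p,$$

contrary to (12). Thus $A_i\setminus A$ contains only keys and possibly the core head of type $i$.

If $A$ omits $W^0_t$ with $(d-1)k<t\le dk$ and $d\le i$, its coefficient is $-R\Theta_d$, so $|\Theta_d|\le1/2$. If $A$ omits the head, then $\Theta_i=0$. Each index $d$ accounts for at most $k+1\le2k$ omitted features. Hence at least $|A_i\setminus A|/(2k)$ terms of the sum in (13) are at least $1/4$. This proves (11).

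To pass to the sample, we use the following bound (Davidson and Szarek 2001, Theorem II.13). The smallest singular value of an $n\times d$ standard Gaussian matrix, $d\le n$, is below $\sqrt n-\sqrt d-x$ with probability at most $e^{-x^2/2}$. Apply it with $x=\sqrt n/4$ to a population-orthonormal basis of the span of each set of $5r\le n/16$ features. Outside an event of probability $p^{5r}e^{-n/32}\le1/p$, every linear combination $F$ of at most $5r$ features satisfies $\|F\|^2\ge nEF^2/4$. As $|A\cup A_i|\le5r$, the lemma follows from (10) and (11). □

Now fix a criterion and condition on its seed. Let $\mathcal R_j$ be the event that, in the master design, $A_j$ has a strictly smaller score than every pool model of type $j$.

**Lemma 2** *For each $j$, $P(\mathcal R_j)\le2/N$.*

*Proof* We begin with a standard rejection sampling bound. Let $V_1,\dots,V_m$ be independent with law $Q_0$, and let $Q$ have density $f$ with respect to $Q_0$. There is a randomized index $a$ such that the law of $V_a$ is within total variation distance

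$$2Q(f>\sqrt m)+e^{-\sqrt m/2} \tag{14}$$

of $Q$. To see this, put $q=Q(f>\sqrt m)$ and assume $q\le1/2$, since otherwise there is nothing to prove. Accept each $V_a$ with probability $\min(f(V_a)/\sqrt m,1)$ and take the first one accepted. Each trial succeeds with probability at least $1/(2\sqrt m)$. The accepted variable has density at least $\min(f,\sqrt m)$, so its law is within $q$ of $Q$. This gives (14).

Take $Q_0=N(0,I_n)$. Let $Q_t$ be the conditional law of $Z^j_t$ given $(U,Y,Z^j_1,\dots,Z^j_{t-1})$, and let $f_t$ be its density with respect to $Q_0$. The conditioning acts only through

$$Y-RU-b_j\sum_{v<t}Z^j_v=b_j\sum_{v\ge t}Z^j_v+\epsilon_j,$$

whose correlation with $Z^j_t$ is some $\varrho\in[0,b_j]$. Diagonalize the covariance matrix of this standardized pair. It follows that, under the joint law, $\log f_t(Z^j_t)$ is a sum of $n$ independent copies of

$$-\tfrac12\log(1-\varrho^2)+\tfrac\varrho2(\chi-\chi'),$$

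where $\chi$ and $\chi'$ are independent $\chi^2_1$ variables. By (9), $s^2\varrho^2\le1/2$ and

$$Ef_t(Z^j_t)^s=(1-\varrho^2)^{-ns/2}(1-s^2\varrho^2)^{-n/2}\le e^{2ns^2b_j^2}\le p.$$

Since $m^{s/2}\ge p^5$, Markov's inequality gives $P(f_t(Z^j_t)>\sqrt m)\le p^{-4}$.

The pools are independent of $(U,Y,Z^j)$ and of the keys. In each pool $c$, construct $\tilde Z^c_1,\dots,\tilde Z^c_r$ in turn, using independent auxiliary randomness. At step $t$, apply (14) to layer $t$, with $Q_t$ evaluated at $(U,Y,\tilde Z^c_1,\dots,\tilde Z^c_{t-1})$. Then use a maximal coupling to obtain $\tilde Z^c_t$ with exactly this conditional law. It differs from the selected node with probability at most $3p^{-4}$. As $Nr\le p$, all the $\tilde Z^c_t$ equal their selected nodes except with probability $3p^{-3}$.

Given $(U,Y)$, the $N+1$ arrays

$$\mathcal M^0_j(Z^j),\ \mathcal M^1_j(\tilde Z^1),\ \dots,\ \mathcal M^N_j(\tilde Z^N)$$

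are independent and identically distributed. Give them the labels of $A_j$ and of the $N$ selected pool models. These models are disjoint, and the permutation is uniform and independent of everything else. Hence the labeled arrays are exchangeable given $(U,Y)$, and so are their scores. The first score is strictly the smallest with probability at most $1/(N+1)$. Therefore $P(\mathcal R_j)\le1/(N+1)+3p^{-3}\le2/N$. □

### Proof of Theorem 1

Let $\mathcal S_i$ be the event that the criterion selects $A_i$ on design $i$. All designs share the response and the labels. A model whose features have not been replaced therefore has the same score as in the master design.

Let $i<j$. Design $j$ contains $A_i$, and design $i$ contains every pool model $B$ of type $j$. On $\mathcal S_i\cap\mathcal S_j$ we thus have $S_{A_j}<S_{A_i}<S_B$ for all such $B$. Hence $\mathcal S_i\cap\mathcal S_j\subseteq\mathcal R_j$, and

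$$\text{the events }\mathcal S_i\setminus\mathcal R_i,\quad i=1,\dots,J,\quad\text{are disjoint}. \tag{15}$$

It remains to bring the variances into the permitted range. If $\eta\ge n^{-1/2}$, then $\sigma_i^2\le1+\eta$ by (9), and we set $\Lambda_i=1$. Otherwise $\sigma_i^2\le1+n^{-1/2}$, and we set

$$\Lambda_i=\sigma_i^n\exp\{-(1-\sigma_i^{-2})\|\epsilon_i\|^2/2\}.$$

In the latter case, reweighting by $\Lambda_i$ makes $\epsilon_i$ standard normal. It preserves the law of design $i$ and its independence from $\epsilon_i$.

We claim that $\Lambda_*=\max_i\Lambda_i$ satisfies $E\Lambda_*^4\le C$. Only the second case needs proof. Put $T_i=n\sigma_i^2-\|\epsilon_i\|^2$. The inequality $\log\sigma_i^2\le\sigma_i^2-1$ gives

$$\Lambda_i\le\max\{1,\ e^{T_i/(2\sqrt n)}\}.$$

The sequence $T_J,T_{J-1},\dots,T_1$ is a martingale. For $x\ge0$,

$$Ee^{xT_1}=e^{xn\sigma_1^2}(1+2x\sigma_1^2)^{-n/2}\le e^{nx^2\sigma_1^4}.$$

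Doob's $L^4$ inequality, with $x=2/\sqrt n$ and $\sigma_1^2\le2$, yields $E\Lambda_*^4\le1+(4/3)^4e^{16}$.

By (15), Hölder's inequality and Lemma 2,

$$\sum_{i=1}^JE(\Lambda_i1_{\mathcal S_i})\le E\Lambda_*+\sum_{i=1}^J(E\Lambda_*^4)^{1/4}P(\mathcal R_i)^{3/4}\le C(1+JN^{-3/4}). \tag{16}$$

This remains true after averaging over the seed.

Consider $L$ criteria with worst-case success probability $\pi$. Under the measure reweighted by $\Lambda_i$, instance $i$ lies in $\mathcal B$ with probability at least $1-1/p$, by Lemma 1. So one of the criteria selects $A_i$ with probability at least $\pi-1/p$. Average over $i$ and apply (16) to each criterion:

$$\pi\le\frac1p+CL\Big(\frac1J+N^{-3/4}\Big).$$

Since $1/J\le Ck\ell/D$ and $N^{-3/4}\le C\sqrt{u/p}$, this gives (4). □

### Proof of Theorem 2 and Proposition 1

Put $\kappa=20\log p$, so that $\ell\ge20\kappa$. For a model $A$ write $a=|A_0\setminus A|$, $b=|A\setminus A_0|$ and $d=|A|-p_0=b-a$.

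For each integer $v\ge1$, we have $P(\chi^2_v>10v\log p)\le2^{v/2}p^{-5v/2}\le p^{-2v}$. There are at most $p^v$ subsets of size $v$, and $\sigma^2\le2$. Take a union bound over $A\setminus A_0$, and another over the symmetric difference of $A$ and $A_0$. With probability at least $1-4/p$, all $A$ satisfy

$$\|(P_{A\cup A_0}-P_{A_0})\epsilon\|^2\le\kappa b,\qquad\|(P_{A\cup A_0}-P_A)\epsilon\|^2\le\kappa(a+b).$$

Work on this event. We have

$$\mathrm{RSS}_A-\mathrm{RSS}_{A_0}=\|(I-P_A)X\beta^0+(P_{A\cup A_0}-P_A)\epsilon\|^2-\|(P_{A\cup A_0}-P_{A_0})\epsilon\|^2.$$

Using $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$, we obtain

$$\mathrm{RSS}_A-\mathrm{RSS}_{A_0}\ge\begin{cases}-\kappa b&\text{for all }A,\\ \ell a/3-2\kappa d&\text{if }d\le h.\end{cases} \tag{17}$$

The first line shows that $A_0$ beats every larger model. The second shows that it beats every other model with $d\le0$. This proves Proposition 1.

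If $A\ne A_0$ and $d\le0$, then $a\ge\max(1,-d)$. Also $2\kappa<\lambda<\ell/3$. Hence (17) gives

$$\mathrm{RSS}_A+\lambda|A|>\mathrm{RSS}_{A_0}+\lambda p_0\qquad\text{for all }A\ne A_0\text{ with }d\le h. \tag{18}$$

It remains to exclude models with $d\ge k$.

*Case $D=u\log p$.* Let $x=\kappa u/(\lambda k)=80D/(k\ell)$. Use the $M$ criteria (5), with $M=1$ if $x<1$ and $M=\lceil x\rceil+1\le3x$ otherwise. Consider the one with $\nu\equiv\lfloor p_0/k\rfloor$. Any $A$ with finite score and $d\ge k$ has $d>xk$. If $|A|\le u$, then $\lambda d>\kappa u\ge\kappa b$. By (17) and (18), this criterion selects $A_0$.

*Case $D=\sqrt n+\eta n$.* Since $C_h>0$, the matrix $X_{A_0}$ has full column rank. Thus $T_0=\mathrm{RSS}_{A_0}+p_0$ has mean in $[n,n+\eta n]$ and variance at most $8n$. With probability at least $1-8/t^2$ it lies in $[n-t\sqrt n,\ n+\eta n+t\sqrt n]$.

Use the criteria (6), with $T$ on the grid of spacing $(\lambda-1)k$ that starts at the left end of this interval. The grid has at most $\max\{1,20tD/(k\ell)\}$ points in the interval, and one of them satisfies $T\le T_0<T+(\lambda-1)k$. For this $T$, $S^T_{A_0}=\mathrm{RSS}_{A_0}+\lambda p_0$. Models with $d\le h$ have larger scores by (18). Models with $d\ge k$ satisfy

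$$S^T_A\ge T+(\lambda-1)(p_0+k)>S^T_{A_0}.$$

In both cases, (7) follows by drawing $L$ members of the list uniformly without replacement, or taking the whole list if it is shorter. □

### Proof of Theorem 3

The class $\mathcal P$ is invariant under rescaling of the argument, so we may use columns of unit norm. Every $\rho\in\mathcal P$ is subadditive, and $\rho(x)/x$ is nonincreasing. Below, $C$ denotes absolute constants that do not depend on $c_1$ or $c_2$, and $R$ is sufficiently large in terms of $n$.

*The design.* Let $r=\lfloor u/2\rfloor$, $s=2r-1$ and $m=\lfloor\min(n,p)/(2u)\rfloor$. Choose orthonormal vectors $g_1,\dots,g_s$, $v$, $e_t$ and $z_{ta}$ in $\mathbb R^n$, for $t\le r$ and $a\le m$. Put $\mu=Rr^{-1/2}\sum_te_t$, $\bar g=s^{-1}\sum_jg_j$ and $\nu=40\sqrt\Delta/R^2$. The columns are

$$x_j=\omega(g_j-\bar g)+\frac{\mu}{sR^2}\quad(1\le j\le s),\qquad x_0=\frac{\tilde x}{\|\tilde x\|},\qquad f^\pm_{ta}=\frac{e_t\pm z_{ta}}{\sqrt2},$$

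where $\tilde x=x_1+x_2+\nu v$ and $\omega\ge1$ makes $\|x_j\|=1$. Since $x_1^Tx_2<0$, we have $\|\tilde x\|\le3/2$. Take $A_0=\{1,\dots,s\}$ and $\beta^0_j=R^2$ on $A_0$, so that $X\beta^0=\mu$.

Fill any remaining columns with copies of $f^+_{11}$. These do not affect $C_{\min}$. By subadditivity, merging their coefficients turns a global minimizer into one with the same fit, so we ignore them.

Parametrize $\beta$ as follows. Write the contribution of $x_0$ as $\theta\tilde x$. Put $\psi_j=\beta_j+\theta1(j\le2)$ for $1\le j\le s$, with mean $\bar\psi$. Write the coefficients of $f^\pm_{ta}$ as $(q_{ta}\pm d_{ta})/\sqrt2$, and let $q_t=\sum_aq_{ta}$. With $w=\omega\sum_j(\psi_j-\bar\psi)g_j+\nu\theta v$,

$$\|X\beta-\mu\|^2=\|w\|^2+\sum_t\Big\{q_t-\Big(1-\frac{\bar\psi}{R^2}\Big)\frac R{\sqrt r}\Big\}^2+\sum_{t,a}d_{ta}^2. \tag{19}$$

*Separation.* Let $\beta$ be supported on $A\ne A_0$ with $|A|\le s$. For some $t$, the set $A$ contains at most one column $f^\pm_{ta}$. Then $q_t^2=\sum_ad_{ta}^2$, and (19) is at least $(1-\bar\psi/R^2)^2R^2/(2r)$. This exceeds $s\Delta$ if $\bar\psi<R^2/2$.

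Now let $\bar\psi\ge R^2/2$. If $A$ omits some $j\in\{3,\dots,s\}$, then $\|w\|^2\ge\bar\psi^2\ge s\Delta$. Otherwise $|A_0\setminus A|\le2$ and $\psi_j=\theta$ for $j=1$ or $j=2$, so

$$\|w\|^2\ge(\theta-\bar\psi)^2+\nu^2\theta^2\ge\frac{\nu^2\bar\psi^2}{1+\nu^2}\ge2\Delta.$$

Hence $nC_{\min}\ge\Delta$.

*The noise.* Let $\epsilon_{ta}=z_{ta}^T\epsilon$, let $a_t$ maximize $|\epsilon_{ta}|$, and put $\epsilon^*_t=\epsilon_{ta_t}$. For large $c_2$ and small $c_1$, Gaussian and binomial tail bounds show that the following hold with probability at least $1-3e^{-c_1u}$:

- $\|\epsilon\|\le2\sqrt n$;
- the projection of $\epsilon$ on the span of $g_1,\dots,g_s,v$ has squared norm at most $8r$;
- $(\epsilon^*_t)^2\ge\log m$ for at least $r/2$ indices $t$.

Work on this event, and let $\beta$ be a global minimizer for some $\rho\in\mathcal P$.

*Step 1.* We show that $\beta$ cannot satisfy

$$R^{3/2}\le|\bar\psi|\le4R^2,\qquad\|w\|\le4R,\qquad|\theta|\le|\bar\psi|/20,\qquad\sum_{t,a}d_{ta}^2\le\Delta. \tag{20}$$

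Suppose it does, and put $b=|\bar\psi|$. Then $|\psi_j-\bar\psi|\le b/100$ and $|\beta_j|\ge0.9b$ for $1\le j\le s$.

Replace $(\beta_1,\beta_2,\theta)$ by $(0,0,(\psi_1+\psi_2)/2)$. The fit changes in only two directions. Its component along $g_1-g_2$ becomes zero, and its component along $v$ has magnitude at most $200\sqrt\Delta$. The residual sum of squares therefore rises by at most $C(\Delta+r)$. The penalty falls by at least $2\rho(0.9b)-\rho(1.6b)\ge\frac29\rho(0.9b)$. By minimality,

$$\rho(0.9b)\le C(\Delta+r). \tag{21}$$

Return to $\beta$ and make a different change. Set $\theta$ and $\beta_1,\dots,\beta_s$ to zero. For every $t$, add $\bar\psi/(R\sqrt r)$ to $q_{ta_t}$ and set $d_{ta_t}=\epsilon^*_t$. This alters $2r=s+1$ coefficients of the columns $f^\pm_{ta}$, each by at most $0.9b$. By subadditivity, the total penalty rises by at most $\rho(0.9b)$.

The components of the fit along the $e_t$ are unchanged. Removing $w$ raises the residual sum of squares by at most $8r$. The changes along the $z_{ta_t}$ lower it by

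$$\sum_t(\epsilon^*_t-d_{ta_t})^2\ge\frac r4\log m-\Delta.$$

Minimality and (21) give $r\log m\le C(\Delta+r)$. This is false for small $c_1$ and large $c_2$.

*Step 2: prediction.* Suppose that (19) is at most $\Delta$. If $|1-\bar\psi/R^2|\le1/2$, then $|\theta|\le\sqrt\Delta/\nu=R^2/40$ and (20) holds, contrary to Step 1. Hence $|q_t|\ge R/(3\sqrt r)$ for every $t$.

Choose $t$ with $(\epsilon^*_t)^2\ge\log m$ and $\sum_ad_{ta}^2\le2\Delta/r$. For small $c_1$, every $|d_{ta}|$ is then at most $|\epsilon^*_t|/8$. Choose $a$ with $|q_{ta}|\ge|q_t|/m\ge|\epsilon^*_t|$. Exchange the pairs $(q,d)$ at positions $a$ and $a_t$, and then set $d_{ta_t}=\epsilon^*_t$.

By concavity, $\rho(|q+d|/\sqrt2)+\rho(|q-d|/\sqrt2)$ is nonincreasing in $|d|$ on $[0,|q|]$. So the penalty does not rise. The residual sum of squares falls by at least $\frac{49}{64}(\epsilon^*_t)^2$ along $z_{ta_t}$. If $a\ne a_t$, it rises by at most $\frac{33}{64}(\epsilon^*_t)^2$ along $z_{ta}$. Nothing else changes, so this contradicts minimality.

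*Step 3: selection.* Suppose that $\beta$ has support $A_0$. Comparison with the zero vector gives $\|X\beta\|\le2\|Y\|\le4R$, so $\|w\|\le4R$ and $|\bar\psi|\le4R^2$. Also $\theta$ and all $d_{ta}$ vanish. Step 1 forces $|\bar\psi|<R^{3/2}$, so $B=\max_j|\beta_j|$ lies in $(0,2R^{3/2}]$. Since $|x_j^TY|\le3\sqrt n$ for $j\in A_0$,

$$\|Y\|^2-\|Y-X\beta\|^2\le6s\sqrt n\,B.$$

On the other hand, $y=Y^Tf^+_{11}\ge R/(2\sqrt r)$. Consider the vector whose only nonzero entry is $\min(B,y)$, placed on $f^+_{11}$. Its penalty is no larger than that of $\beta$. It reduces $\|Y\|^2$ by at least $y\min(B,y)$, which exceeds $6s\sqrt n\,B$ for large $R$. This contradicts minimality. □
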